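# The Price of a Nonsmooth Residual: Minimax Rates for Mildly Ill-Posed Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the roughness of a generalized residual affects the best rate for estimating a function identified by a conditional moment restriction. We consider i.i.d. data, a bounded residual, and a known ball of functions with smoothness $\alpha$ and dimension $d$. Link and stability conditions hold with degree of ill-posedness $\varsigma>d/2$. The unknown first stage has effective dimension $D\ge d$, defined through mean square approximation. If the residual is mean square Hölder with exponent $\kappa$, a penalized jackknife sieve estimator attains the rate
$$n^{-\alpha/\max\{2\alpha+2\varsigma+d,\ (2-\kappa)\alpha+2\varsigma+(d+D)/2\}}$$
without knowledge of $\varsigma$, $D$ or $\kappa$. This rate is minimax for every residual that depends on the unknown function through a single value, has exact exponent $\kappa$, and admits an affine submodel. For some non-Lipschitz residuals with $\kappa>1/2$, the lower bound needs a larger $\varsigma$. In these models the usual nonparametric instrumental variables (IV) rate is attainable if and only if $D\le d+2\kappa\alpha$. In particular, quantile IV regression with a bounded density is strictly harder than mean IV regression when $D>d+\alpha$. When $D\ge d+2\alpha$, no finite smoothness of the density in the outcome closes the gap.

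KEYWORDS: Nonlinear ill-posed inverse, unknown operator, nonsmooth residual, minimax rate, jackknife, additive quantile IV.

JEL Classification: C13, C14, C26.

## 1 Introduction

We study the estimation of an unknown function $h_0$ of endogenous variables from the restriction
$$E[\rho(Z,h_0)|X]=0. \tag{1}$$
Here $Z=(Y,X)$, the residual $\rho$ is known, and the distribution of $Y$ given the instruments $X$ is unknown. Two leading cases are nonparametric mean IV regression (NPIV),
$$E[Y_1-h_0(Y_2)|X]=0, \tag{2}$$
and nonparametric quantile IV regression (NPQIV),
$$E[1\{Y_1\le h_0(Y_2)\}-\gamma|X]=0. \tag{3}$$

Suppose $h_0$ has smoothness $\alpha$ in $d$ variables and the degree of ill-posedness is $\varsigma$. Hall and Horowitz (2005) and Chen and Reiss (2011) established the benchmark rate $n^{-\alpha/(2\alpha+2\varsigma+d)}$ for (2). Horowitz and Lee (2007) obtained it for (3). Chen and Pouzo (2012) (henceforth CP) obtained it for the general model (1), even when the residual is discontinuous in $h$. In CP, roughness is measured by a mean square Hölder exponent $\kappa$, following Chen, Linton and van Keilegom (2003). It equals $1$ in (2) and $1/2$ in (3). It enters an entropy condition, but it does not enter their rates for $h_0$. These results suggest that a nonsmooth residual costs nothing.

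CP reach the benchmark when the first stage $m(\cdot,h)=E[\rho(Z,h)|X=\cdot]$ needs no more series terms than $h_0$ does. Often it needs many more. In an additive model, for instance, each component of $h_0$ has few arguments, while the first stage depends on all instruments jointly. Suppose that resolving $h_0$ at frequency $N$ takes $N^d$ terms and resolving the corresponding first stage takes $N^D$ terms. With a series first stage, Corollary 5.2 of CP then gives the bound $n^{-\alpha/(2\alpha+2\varsigma+D)}$, which does not match the benchmark when $D>d$.

We close this gap, and find that the answer depends on the residual. Define
$$\Gamma(\theta)=\max\Big\{2\alpha+2\varsigma+d,\ \ \alpha+2\varsigma+\frac{d+D+\theta}{2}\Big\}. \tag{4}$$
We assume throughout that the residual is bounded, that $\varsigma>d/2$ and $D\ge d$, and that $h_0$ lies in a known smoothness ball on which link, stability and first stage conditions hold. There are three results.

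1. For the general model (1), one estimator attains $n^{-\alpha/\Gamma(\theta)}$ with $\theta=2\alpha(1-\kappa)$. It adapts to $\varsigma$, $D$ and $\kappa$ without a logarithmic loss (Theorem 3.1). This improves on the CP bound for every $D>d$.

2. The rate is minimax for each fixed residual of the form $\varrho(Y_1,h(Y_2))$ with exact exponent $\kappa$ and an affine submodel (Theorem 4.1). A further lower bound on $\varsigma$ is imposed; it is vacuous when $\kappa\le1/2$ or the residual is Lipschitz. Within this family the residual affects the rate through $\kappa$ alone.

3. For (3) with a bounded density and a two-sided link condition, the minimax rate has $\theta=\alpha$. If the operator also has smoothness $r$ in the outcome direction, it has $\theta=\min\{\alpha,\varsigma/r\}$, which is positive for every finite $r$ (Theorem 5.1).

For example, let $d=1$, $\alpha=2$, $\varsigma=1$ and $D=5$. The CP bound is $n^{-2/11}$ for both (2) and (3). The minimax rate is $n^{-2/7}$ for (2), and $n^{-1/4}$ for (3) with a bounded density.

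Several recent papers study a difficult first stage in linear models. The upper bound of Kim, Meunier, Gretton, Suzuki and Li (2025) for (2) deteriorates when the first stage is not maximally smooth; see the discussion in Meunier, Li, Christensen and Gretton (2024). Ghassami, Robins and Rotnitzky (2025) reduce the effect of first stage error by debiasing. Van der Laan, Kallus and Bibaut (2025) develop a nonparametric jackknife for many discrete instruments. We are not aware of an earlier minimax result for (1) in which first stage complexity and residual roughness interact.

Our arguments draw on existing ideas. Deleting own-observation terms is the jackknife of Angrist, Imbens and Krueger (1999); see also Newey and Windmeijer (2009) and Breunig and Chen (2024). Our criterion is related to the adversarial criterion of Dikkala, Lewis, Mackey and Syrgkanis (2020) and to estimation by pairwise tests (Birgé, 2006). The lower bound uses random sign mixtures, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Kennedy, Balakrishnan, Robins and Wasserman (2024). Kim and Pollard (1990) showed that a rough criterion can slow down a particular estimator. Here roughness slows down every estimator.

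Section 2 defines the estimator. Sections 3 and 4 give the upper and lower bounds. Section 5 treats additive quantile IV regression, and Section 6 concludes. The appendices contain all proofs.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, the resolution level, or the distribution within the stated class. We write $a\asymp b$ if also $b\lesssim a$. The norms $\|\cdot\|_s$ and $\|\cdot\|_X$ are the Lebesgue $L^2$ norms on $[0,1]^{d_y}$ and $[0,1]^{d_x}$. The norms $\|\cdot\|_P$ and $\|\cdot\|_n$ are the population and empirical $L^2$ norms of a function of $Z$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure, as appropriate. We abbreviate $\rho_h=\rho(\cdot,h)$ and $m_h=m(\cdot,h)$.

## 2 Penalized Jackknife Sieve Estimation

The observations $Z_1,\dots,Z_n$ are i.i.d., $X\in[0,1]^{d_x}$, and $h$ is a real function on $[0,1]^{d_y}$. The residual may be vector valued and may depend on $h$ in any way. It is bounded, and we scale it so that $|\rho|\le1$.

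### 2.1 Parameter space and sieves

**Assumption 2.1. (basis)** *The system $\{q_{lj}:l\ge0,\ 1\le j\le k_l\}$ is orthonormal under $\|\cdot\|_s$, and:*

*(i) $k_0=1$, $q_{01}=1$, $k_l\lesssim2^{ld}$ and $\sup_y\sum_j|q_{lj}(y)|\lesssim2^{ld/2}$;*

*(ii) for each large $l$ there are an index set $S_l$ with $|S_l|\asymp2^{ld}$ and disjoint sets $A_{lj}$, $j\in S_l$, such that $q_{lj}$ vanishes off $A_{lj}$, $|A_{lj}|\asymp2^{-ld}$ and $\sum_j|A_{lj}|\le1/2$.*

Periodized compactly supported wavelets on $[0,1]^d$ satisfy this assumption. So does the union of $\bar q$ such systems in separate blocks of variables, with a common constant. The latter gives the additive model, with $d_y=\bar qd$.

Fix $\alpha,M>0$. Let $M_0=1$ and $M_l=M2^{-l(\alpha+d/2)}$ for $l\ge1$. The parameter space and the weak norm are
$$\mathcal H=\Big\{h=\sum_{l,j}h_{lj}q_{lj}:|h_{lj}|\le M_l\Big\},\qquad\|h\|_w^2=\sum_{l,j}2^{-2l\varsigma}h_{lj}^2.$$
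For sufficiently regular wavelets, $\mathcal H$ is a Hölder–Zygmund ball. Its elements take values in a fixed interval $I=[-R,R]$ with $R>1$.

The sieve $\mathcal H_L$ consists of those $h\in\mathcal H$ for which $h_{lj}=0$ when $l>L$, and $h_{lj}$ is an integer multiple of $M_l2^{-(L-l)^2}$ when $l\le L$. These sieves are finite and nested. Let $\Pi_Lh\in\mathcal H_L$ be obtained by truncating $h$ and rounding its coefficients toward zero. Summing over levels gives
$$\log|\mathcal H_L|\lesssim2^{Ld},\qquad\|\Pi_Lh-h\|_s\lesssim2^{-L\alpha},\qquad\|\Pi_Lh-h\|_w\lesssim2^{-L(\alpha+\varsigma)}. \tag{5}$$

### 2.2 The estimator

Fix an integer $s_0\ge1$. For $J\in\{2^{id_x}:i\ge0\}$, divide $[0,1]^{d_x}$ into $J$ equal cubes. Let $V_J$ be the space of piecewise polynomials of degree less than $s_0$ on these cubes. Let $K_J$ be the kernel of the Lebesgue projection onto $V_J$. Then $|K_J(x,x')|\lesssim J$, and $K_J(x,x')=0$ unless $x$ and $x'$ share a cube. For a function $a$ of $Z$, define the jackknife criterion
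$$\widehat Q_J(a)=\frac1{n(n-1)}\sum_{i\ne i'}a(Z_i)'a(Z_{i'})K_J(X_i,X_{i'}).$$

For each pair $h,h'$, let $\mathcal G(h,h')$ be a known set of at most $n$ functions of $Z$, called *probes*. The probes are bounded by a fixed constant and include $\rho_h-\rho_{h'}$. This single probe suffices until Section 5.

Given a finite set $\mathcal F\subset\mathcal H$, put $\tau=2\log|\mathcal F|+3\log n$ and
$$\widehat{\rm pen}_J(g)=\frac{\sqrt{J\tau}}n\|g\|_n+\frac\tau n+\frac{J\tau^2}{n^2}.$$
Let $T(\mathcal F)$ be a minimizer over $h\in\mathcal F$ of
$$\widehat C(h)=\max_{h'\in\mathcal F,\ g\in\mathcal G(h,h'),\ J\le n^2}\Big\{\widehat Q_J(\rho_h)-\widehat Q_J(\rho_h-g)-\lambda\,\widehat{\rm pen}_J(g)\Big\}. \tag{6}$$
Here $\lambda$ is a sufficiently large constant. It depends only on $s_0$, the dimensions, and upper bounds for the probes and the density of $X$.

Split the sample in half. On the first half, compute $\widehat h_{(L)}=T(\mathcal H_L)$ for every $L$ with $2^{Ld}\le n$. On the second half, compute
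$$\widehat h_n=T\big(\{\widehat h_{(L)}:2^{Ld}\le n\}\big). \tag{7}$$
In each use of $T$, the size of the half sample replaces $n$.

## 3 Convergence Rates

Fix constants $B<\infty$, $\varsigma>d/2$ and $D\ge d$. For a linear operator whose singular values match the weights in $\|\cdot\|_w$, the restriction $\varsigma>d/2$ is the Hilbert–Schmidt condition.

**Assumption 3.1. (design, link, stability, first stage)**

*(i) $B^{-1}\le f_X\le B$, and $m_{h_0}=0$ for some $h_0\in\mathcal H$;*

*(ii) $\|h-h_0\|_w\le B\|m_h\|_X$ for all $h\in\mathcal H$;*

*(iii) $\|m_{\Pi_Lh_0}\|_X\le B2^{-L(\alpha+\varsigma)}$ for all $L$;*

*(iv) for all $h\in\mathcal H$ and all $J$,*
$${\rm dist}(m_h,V_J)\le B\big\{J^{-\varsigma/D}\|h-h_0\|_s+J^{-(\alpha+\varsigma)/D}\big\},$$
*where distance is measured in $\|\cdot\|_X$.*

**Assumption 3.2. (roughness)** *For some $\kappa\in(0,1]$, $\|\rho_h-\rho_{h'}\|_P\le B\|h-h'\|_s^\kappa$ for all $h,h'\in\mathcal H$.*

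Parts (ii) and (iii) play the roles of the curvature, link and stability conditions in CP (their Assumptions 4.1 and 5.2). CP impose those conditions locally, after proving consistency. We impose (ii) on all of $\mathcal H$ to obtain a uniform result. By (5), the reverse inequality $\|m_h\|_X\lesssim\|h-h_0\|_w$ implies (iii).

Part (iv) defines the effective dimension $D$. It follows from either of two familiar conditions. The first is the uniform series approximation condition of CP (their Assumption C.2(ii)):
$$\sup_{h\in\mathcal H}{\rm dist}(m_h,V_J)\le BJ^{-(\alpha+\varsigma)/D}. \tag{8}$$
If the functions $m_h$ lie in a Sobolev ball of order $\alpha_m\le s_0$, then (8) holds with $D=(\alpha+\varsigma)d_x/\alpha_m$. The second is that the Sobolev norm of $m_h$ of order $\alpha_f\le s_0$ is at most a constant times $\|h-h_0\|_s$. This gives $D=\varsigma d_x/\alpha_f$. If the operator adds exactly $\varsigma$ derivatives, both conditions give $D=d_x$.

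Let $\mathcal P_\kappa$ be the set of distributions that satisfy Assumptions 3.1 and 3.2.

**Theorem 3.1.** *Let Assumption 2.1(i) hold, $|\rho|\le1$, $\varsigma>d/2$ and $D\ge d$. Put $\theta=2\alpha(1-\kappa)$. Then the estimator (7) satisfies*
$$\sup_{P\in\mathcal P_\kappa}E_P\|\widehat h_n-h_0\|_s^2\lesssim n^{-2\alpha/\Gamma(\theta)}.$$

The estimator does not use $\varsigma$, $D$ or $\kappa$. The theorem holds for every $\alpha>0$, and it needs no bracketing condition and no smoothness of $f_X$.

**Remark 3.1.** The two branches of (4) have a simple interpretation. At frequency $N$, let $\varepsilon=N^{-\alpha}$, $\mu=N^{-\varsigma}$, $k=N^d$ and $J=N^D$. An error of size $\varepsilon$ raises the population criterion by $\mu^2\varepsilon^2$. This must exceed the usual sampling error $k/n$. It must also exceed the noise from the unknown first stage, which is $\sqrt{Jk}/n$ times the size $\varepsilon^\kappa$ of the change in the residual. Only the second comparison involves $\kappa$.

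## 4 Minimax Lower Bounds

Now let $\rho(Z,h)=\varrho(Y_1,h(Y_2))$, where $\varrho$ is a measurable real function with $|\varrho|\le1$. The variable $Y_1$ takes values in an arbitrary measurable space, equipped with a reference probability measure $\phi$. Write $\Delta(t,t')=\|\varrho(\cdot,t)-\varrho(\cdot,t')\|_{L^2(\phi)}$.

**Assumption 4.1. (exact exponent, affine submodel)**

*(i) $\Delta(t,t')\lesssim|t-t'|^\kappa$ on $I$. For each small $\delta>0$ there are $t,t'\in[-1,1]$ with $|t-t'|\le\delta$ and $\Delta(t,t')\gtrsim\delta^\kappa$.*

*(ii) There are a constant $c_0\ne0$ and $\phi$-densities $p_+,p_-$, bounded above and away from zero, such that $\int\varrho(z,t)p_\pm(z)\,d\phi(z)=c_0(t\mp1)$ for $t\in I$.*

*(iii) For some $\kappa_\infty\in[0,\kappa]$, $\sup_z|\varrho(z,t)-\varrho(z,t')|\lesssim|t-t'|^{\kappa_\infty}$ on $I$, and $\varsigma\ge d/2+\alpha(2\kappa-1-\kappa_\infty)$.*

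Part (ii) only asks that the mean residual be affine under two distributions of $Y_1$. It does not restrict the true distribution. Given $\varsigma>d/2$, part (iii) is automatic when $\kappa\le1/2$ or the residual is Lipschitz. It holds for every bounded residual when $\varsigma\ge\alpha+d/2$.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, $\varsigma>d/2$, $D\ge d$ and $s_0>(\alpha+\varsigma)d_x/D$. Put $\theta=2\alpha(1-\kappa)$. For every sufficiently large fixed $B$,*
$$\inf_{\widetilde h}\sup_{P\in\mathcal P_\kappa}E_P\|\widetilde h-h_0\|_s^2\asymp n^{-2\alpha/\Gamma(\theta)},$$
*where the infimum is over all estimators. Hence the benchmark rate is attainable over $\mathcal P_\kappa$ if and only if $D\le d+2\kappa\alpha$.*

**NPIV example (2):** Let $Y_1\in[-2,2]$, let $\phi$ be uniform, and let $\varrho(z,t)$ be proportional to $t-z$. Take $p_\pm$ with means $\pm1$. Assumption 4.1 holds with $\kappa=\kappa_\infty=1$. This is our reference case, with $\theta=0$.

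**Location residuals:** Let $\varrho(z,t)=\psi(t-z)$, where $\psi$ is bounded, equals a negative constant near $-\infty$, and equals a positive constant near $+\infty$. Let $\phi$ be standard normal. A Lebesgue density that equals a small constant on a long interval makes the mean residual affine on $I$. Moving the remaining mass between the two tails sets the intercept. Thus part (ii) always holds.

The quantile residual has $\kappa=1/2$, and the Huber residual has $\kappa=1$. The residual $\psi(u)={\rm sign}(u)\min\{|u|,1\}^a$ with $0<a<1/2$ has $\kappa=a+1/2$ and $\kappa_\infty=a$. For this last family, provided $\varsigma\ge d/2+a\alpha$, the threshold $d+(1+2a)\alpha$ moves continuously between the quantile and mean thresholds.

## 5 Application to Nonparametric Additive Quantile IV Regression

Consider (3) with $\gamma\in(0,1)$ and $h_0\in\mathcal H$. By Assumption 2.1, this includes
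$$Y_1=h_{0,1}(Y_{2,1})+\dots+h_{0,\bar q}(Y_{2,\bar q})+U,\qquad\Pr(U\le0|X)=\gamma,$$
with $d$-dimensional arguments. Theorem 4.1 already applies. We now show that the loss persists under a two-sided link condition and under smoothness in the outcome.

**Condition 5.1.** *(i) Assumptions 3.1(i) and (iv) hold, and the Lebesgue density of $(Y_1,Y_2)$ is at most $B$.*

*(ii) $B^{-1}\|h-h_0\|_w\le\|m_h\|_X\le B\|h-h_0\|_w$ for all $h\in\mathcal H$.*

*(iii) If $r>0$, then for all $h,h'\in\mathcal H$ the map $t\mapsto m_{h+t}-m_{h'+t}$ from $[-1,1]$ to $L^2([0,1]^{d_x})$ has Hölder norm of order $r$ at most $B\|h-h'\|_s$.*

Let $\mathcal Q_r$ be the resulting class. For $r=0$ part (iii) is absent. Since
$$m_{h+t}(x)-m_{h'+t}(x)=\int\!\!\int_{h'(y)}^{h(y)}f_{Y_1,Y_2|X}(z+t,y;x)\,dz\,dy,$$
part (iii) holds if this conditional density is uniformly Hölder of order $r$ in its first argument.

Fix an integer $\bar r\ge r$. Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\bar r$. Add to $\mathcal G(h,h')$ the probes
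$$g_b=\int K(t)\{\rho_{h+bt}-\rho_{h'+bt}\}\,dt,\qquad b\in\{2^{-i}:0\le i\le\log_2n\}. \tag{9}$$
Smoothing a quantile moment is a familiar device; see Kaplan and Sun (2017). Here only the probe is smoothed, and the restriction itself is kept exact.

**Theorem 5.1.** *Consider model (3). Let Assumption 2.1 hold, $\varsigma>d/2$, $D\ge d$, $s_0>(\alpha+\varsigma)d_x/D$, and let $B$ be sufficiently large. Put $\theta_0=\alpha$ and $\theta_r=\min\{\alpha,\varsigma/r\}$ for $r>0$.*

*(1) For $0\le r\le\bar r$,*
$$\inf_{\widetilde h}\sup_{P\in\mathcal Q_r}E_P\|\widetilde h-h_0\|_s^2\asymp n^{-2\alpha/\Gamma(\theta_r)}.$$
*The estimator (7) with probes (9) attains this rate without using $\varsigma$, $D$ or $r$.*

*(2) For $r=0$, the minimax rate is unchanged if (8) is also imposed.*

*(3) Let $r>0$, and also require $f_{Y_1,Y_2|X}$ to have Hölder norm of order $r$ in $y_1$ at most $B$, uniformly in $(y_2,x)$. Then the minimax risk is at least of order $n^{-2\alpha/\Gamma(\theta_r')}$, where $\theta_r'=\min\{\alpha,(\varsigma-d/2)/r\}>0$.*

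Part (3) is a lower bound only. It shows that, for $D\ge d+2\alpha$, quantile IV regression is polynomially harder than mean IV regression for every finite $r$.

**Remark 5.1.** Suppose an additive model has $\bar q$ components, $d_x=\bar qd$ instruments, and $D=d_x$. Under the conditions of Theorems 4.1 and 5.1, the rate of a single $d$-dimensional component is attainable exactly in the following cases.

| Model | Necessary and sufficient condition |
|---|---|
| Mean, class $\mathcal P_1$ | $(\bar q-1)d\le2\alpha$ |
| Quantile, class $\mathcal Q_0$ | $(\bar q-1)d\le\alpha$ |
| Quantile, class $\mathcal Q_r$ | $(\bar q-1)d\le2\alpha-\min\{\alpha,\varsigma/r\}$ |

With scalar components and $\alpha=2$, additivity removes the curse of dimensionality for up to five regressors in the mean model. Over $\mathcal Q_0$ it does so for only three.

## 6 Conclusion

In the classes studied here, roughness of the residual leaves the rate unchanged when $D\le d+2\kappa\alpha$. Beyond that threshold it changes the minimax exponent, and a penalized jackknife criterion attains the new exponent.

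The estimator searches over finite sieves of exponential size and takes the smoothness ball as known. We do not address efficient computation or adaptation to $\alpha$. We also do not determine the exact rate when $\varsigma\le d/2$, when first stage smoothness is measured in the sup-norm, or for the class in Theorem 5.1(3).

## A Convergence Rate: Lemmas and Proofs

In all appendices, given $\theta\in[0,2\alpha]$, let $N=2^L$ be the smallest power of two with $N\ge n^{1/\Gamma(\theta)}$. Put $\varepsilon=N^{-\alpha}$ and $\mu=N^{-\varsigma}$. It suffices to treat large $n$.

For bounded $a$, let $v_a$ be the projection of $f_XE[a|X=\cdot]$ onto $V_J$, taken componentwise. Then $Q_J(a)\equiv E\widehat Q_J(a)=\|v_a\|_X^2$. Let ${\rm pen}_J(g)$ be $\widehat{\rm pen}_J(g)$ with $\|g\|_P$ in place of $\|g\|_n$.

We use the inequality of Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003). Let $H$ be a bounded symmetric kernel with $EH(z,Z)=0$ for all $z$, and let $\tau\ge1$. With probability at least $1-Ce^{-\tau}$,
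$$\Big|\sum_{i\ne i'}H(Z_i,Z_{i'})\Big|\lesssim n\|H\|_2\sqrt\tau+n\|H\|_{\rm op}\tau+\sqrt{n\sup_zEH(z,Z)^2}\;\tau^{3/2}+\|H\|_\infty\tau^2. \tag{10}$$
Here $\|H\|_2$ is the $L^2(P\otimes P)$ norm, $\|H\|_{\rm op}$ is the operator norm on $L^2(P)$, and the constants are universal.

**Lemma A.1.** *Let $f_X\le B$, let $a,g$ be bounded, and let $\tau\ge1$. With probability at least $1-Ce^{-\tau}$, we have $\widehat{\rm pen}_J(g)\asymp{\rm pen}_J(g)$ and*
$$\big|\widehat Q_J(a)-\widehat Q_J(a-g)-Q_J(a)+Q_J(a-g)\big|\le\tfrac12Q_J(a)+\tfrac12Q_J(a-g)+C\,{\rm pen}_J(g).$$

**Proof of Lemma A.1:** Use the Hoeffding decomposition. The linear term of $\widehat Q_J(a)$ is twice the centered sample mean of $a(Z)'v_a(X)$. This variable is bounded, because $\sup_x\int|K_J(x,x')|dx'\lesssim1$. Its variance is at most $CQ_J(a)$. By Bernstein's inequality, the linear term is at most $\frac12Q_J(a)+C\tau/n$ in absolute value. The same holds for $a-g$.

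The remaining term is the degenerate part of the U-statistic with kernel
$$H(z,z')=K_J(x,x')\{a(z)'g(z')+g(z)'a(z')-g(z)'g(z')\}.$$
The bounds on $K_J$ give
$$\|H\|_2^2\lesssim J\|g\|_P^2,\quad\sup_zE|H(z,Z)|\lesssim1,\quad\sup_zEH(z,Z)^2\lesssim J,\quad\|H\|_\infty\lesssim J.$$
The second bound gives $\|H\|_{\rm op}\lesssim1$ by Schur's test. Centering in both arguments preserves these bounds up to constants. Divide (10) by $n(n-1)$. The third term becomes $\sqrt J(\tau/n)^{3/2}$, which is the geometric mean of $\tau/n$ and $J\tau^2/n^2$. So the degenerate part is at most $C\,{\rm pen}_J(g)$ in absolute value.

Finally, Bernstein's inequality gives $|\|g\|_n^2-\|g\|_P^2|\le\frac12\|g\|_P^2+C\tau/n$. Since $(\sqrt{J\tau}/n)\sqrt{\tau/n}\le\tau/n+J\tau^2/n^2$, the two penalties are comparable. *Q.E.D.*

**Lemma A.2.** *Let $B^{-1}\le f_X\le B$, let $\mathcal F$ be fixed, and put $\widehat h=T(\mathcal F)$. With probability at least $1-C/n$, for all $h^*\in\mathcal F$, $g\in\mathcal G(\widehat h,h^*)$ and $J\le n^2$,*
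$$\|m_{\widehat h}\|_X^2\lesssim\|m_{h^*}\|_X^2+{\rm dist}(m_{\widehat h},V_J)^2+\|m_{\widehat h}-m_{h^*}-E[g|X=\cdot]\|_X^2+{\rm pen}_J(g).$$

**Proof of Lemma A.2:** There are at most $C|\mathcal F|^2n\log n$ choices of $(h,h',g,J)$. By the choice of $\tau$, Lemma A.1 holds for all of them, with $a=\rho_h$, with probability at least $1-C/n$. For large $\lambda$, each expression in braces in (6) is then at most $\frac32Q_J(\rho_h)$ and at least
$$\tfrac12Q_J(\rho_h)-\tfrac32Q_J(\rho_h-g)-C\,{\rm pen}_J(g).$$
Also $Q_J(a)\le B^2\|E[a|X=\cdot]\|_X^2$ for every $J$. Thus $\widehat C(\widehat h)\le\widehat C(h^*)\lesssim\|m_{h^*}\|_X^2$. It follows that
$$Q_J(\rho_{\widehat h})\lesssim\|m_{h^*}\|_X^2+\|m_{\widehat h}-E[g|X=\cdot]\|_X^2+{\rm pen}_J(g).$$
For any $h$, let $\bar m$ be the projection of $m_h$ onto $V_J$. Then
$$B^{-1}\|m_h\|_X^2\le\langle f_Xm_h,\bar m\rangle+\langle f_Xm_h,m_h-\bar m\rangle\le\|m_h\|_X\big\{Q_J(\rho_h)^{1/2}+B\,{\rm dist}(m_h,V_J)\big\}.$$
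Combine the last two displays and use the triangle inequality. *Q.E.D.*

**Lemma A.3.** *Consider a class of distributions satisfying Assumption 3.1, with $\varsigma>d/2$. Suppose that for each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property, uniformly over the class. For all large $n$ and all $h,h'\in\mathcal H$, some $g\in\mathcal G(h,h')$ satisfies*
$$\|g\|_P\le C_\eta N^{\theta/2}(\|h-h'\|_s+\varepsilon),\qquad\|m_h-m_{h'}-E[g|X=\cdot]\|_X\le\eta\mu\|h-h'\|_s. \tag{11}$$
*Then $E\|\widehat h_n-h_0\|_s^2\lesssim\varepsilon^2$ uniformly over the class.*

**Proof of Lemma A.3:** Splitting the coefficients at level $L$ and using Assumption 3.1(ii) gives
$$\|h-h_0\|_s\lesssim\mu^{-1}\|m_h\|_X+\varepsilon\qquad\text{for all }h\in\mathcal H. \tag{12}$$

*Step 1.* Suppose that $\log|\mathcal F|\lesssim N^d$, so that $\tau\lesssim N^d$. Suppose also that some $h^*\in\mathcal F$ has $\|m_{h^*}\|_X\lesssim\mu\varepsilon$. We show that $\widehat h=T(\mathcal F)$ satisfies $\|m_{\widehat h}\|_X\lesssim\mu\varepsilon$ on the event of Lemma A.2.

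Put $\Lambda=\|m_{\widehat h}\|_X+\mu\varepsilon$. By (12),
$$\|\widehat h-h_0\|_s+\|\widehat h-h^*\|_s+\varepsilon\lesssim\Lambda/\mu.$$
Take the smallest admissible $J\ge AN^D$, where $A\ge1$ is a constant. Since $D<2\Gamma(\theta)$, we have $J=o(n^2)$. Take $g$ from (11) for the pair $(\widehat h,h^*)$. The second and third terms in Lemma A.2 are together at most
$$C(A^{-2\varsigma/D}+\eta^2)\Lambda^2+C\mu^2\varepsilon^2,$$
where $C$ does not depend on $A$ or $\eta$. Fix $A$ large and $\eta$ small, so that the $\Lambda^2$ term can be absorbed into the left side.

By the definition of $\Gamma(\theta)$,
$$\frac\tau n\lesssim\mu^2\varepsilon^2,\qquad\frac{\sqrt{J\tau}}n\lesssim\mu^2\varepsilon N^{-\theta/2},\qquad\frac{J\tau^2}{n^2}\lesssim N^d\mu^4\varepsilon^2\lesssim\mu^2\varepsilon^2.$$
The last step uses $\varsigma>d/2$. Hence ${\rm pen}_J(g)\lesssim\mu\varepsilon\Lambda$. Lemma A.2 now gives $\Lambda^2\lesssim\mu\varepsilon\Lambda$, as claimed.

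*Step 2.* Apply Step 1 to the first half sample with $\mathcal F=\mathcal H_L$ and $h^*=\Pi_Lh_0$, using (5) and Assumption 3.1(iii). This gives $\|m_{\widehat h_{(L)}}\|_X\lesssim\mu\varepsilon$. Condition on that half, and apply Step 1 to (7) with $h^*=\widehat h_{(L)}$. By (12), $\|\widehat h_n-h_0\|_s\lesssim\varepsilon$ with probability at least $1-C/n$. The result follows because $\mathcal H$ is bounded and $1/n\lesssim\varepsilon^2$. *Q.E.D.*

**Proof of Theorem 3.1:** Take $g=\rho_h-\rho_{h'}$. The second part of (11) is trivial. The first follows from Assumption 3.2, since $x^\kappa\le\varepsilon^{\kappa-1}(x+\varepsilon)$ and $\varepsilon^{\kappa-1}=N^{\theta/2}$. Apply Lemma A.3. *Q.E.D.*

## B Lemmas for the Lower Bounds

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $\mathsf H$ bounds total variation distance. For Poisson processes with intensities $\ell$ and $\ell'$, it is at most $\min\{2,\int(\sqrt\ell-\sqrt{\ell'})^2\}$.

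**Lemma B.1.** *Let $F_\pm$ and $R_\pm$ be probability measures, and put $P_\pm=\frac12(F_+\otimes R_\pm+F_-\otimes R_\mp)$. Then*
$$\mathsf H^2(P_+,P_-)\le2\,\mathsf H^2(F_+,F_-)\,\mathsf H^2(R_+,R_-).$$

**Proof of Lemma B.1:** Write $F_\pm=(1\pm a)\bar F$ and $R_\pm=(1\pm b)\bar R$, where bars denote averages and $|a|,|b|\le1$. Then $P_\pm=(1\pm ab)\,\bar F\otimes\bar R$. Now use $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. *Q.E.D.*

### B.1 A family of distributions

The construction starts from a linear model. It removes the ability of that model to distinguish a hypercube of nearby functions. It then restores this ability through instruments with unknown signs, using perturbations of norm $N^{-\theta/2}$. A rougher residual permits smaller perturbations, and smaller perturbations hide the signs better.

Let Assumptions 2.1 and 4.1(ii) hold, with $\varsigma>d/2$, $D\ge d$ and $s_0>(\alpha+\varsigma)d_x/D$. Abbreviate $S=S_L$, $q_j=q_{Lj}$ and $A_j=A_{Lj}$. Let $A_0$ be the complement of $\bigcup_{j\in S}A_j$.

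**Hypotheses.** Take $t_0\in[-1,1]$ and numbers $\beta_j$ with $|\beta_j|\asymp M_L\asymp\varepsilon N^{-d/2}$. Suppose that, for a fixed $L_0\ge0$,
$$h_\omega=t_0+\sum_{j\in S}\omega_j\beta_jq_j\in\mathcal H_{L+L_0}\qquad\text{for all }\omega\in\{0,1\}^S. \tag{13}$$
Define
$$p=\tfrac12\{(1+t_0)p_++(1-t_0)p_-\},\qquad v=\frac{p_--p_+}{2c_0p},\qquad d\nu=p(z)\,d\phi(z)\,dy.$$
The function $v$ is bounded. For $t\in I$,
$$\int\varrho(z,t)p\,d\phi=c_0(t-t_0),\qquad\int vp\,d\phi=0,\qquad\int\varrho(z,t)vp\,d\phi=1. \tag{14}$$

**Perturbations.** Let $G_j(z,y)=\varrho(z,t_0+\beta_jq_j(y))-\varrho(z,t_0)$. Suppose we have functions $a_j^0(z,y)$ that vanish for $y\notin A_j$ and satisfy
$$\int a_j^0\,d\nu=0,\quad\int G_ja_j^0\,d\nu=\beta_j,\quad\|a_j^0\|_{L^2(\nu)}\lesssim N^{-\theta/2},\quad\mu\|a_j^0\|_\infty\lesssim1. \tag{15}$$
Put $\delta_j(h)=\int(\rho_h-\rho_{h_\omega})a_j^0\,d\nu$. Suppose also that the vector $\delta(h)$ satisfies
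$$|\delta(h)|\lesssim\varepsilon+\|h-h_\omega\|_s\qquad\text{for all }h\in\mathcal H\text{ and all }\omega. \tag{16}$$
Appendix C supplies $t_0$, $\beta_j$ and $a_j^0$. Set
$$w=\frac{v(z)1_{A_0}(y)}{|A_0|},\qquad a_j=a_j^0-\Big\{\int\varrho(z,t_0)a_j^0\,d\nu+\frac{\beta_j}2\Big\}\frac{v(z)1_{A_j}(y)}{|A_j|}.$$
The integral in braces is bounded both by $|A_j|^{1/2}\|a_j^0\|_{L^2(\nu)}$ and by $|A_j|\,\|a_j^0\|_\infty$. Since $\varepsilon\le N^{-\theta/2}$ and $\mu N^{d/2}\le1$, the function $a_j$ obeys the two norm bounds in (15). Both $a_j$ and $w$ integrate to zero. By (14),
$$\int\rho_hw\,d\nu=1,\qquad\int\rho_ha_j\,d\nu=(\omega_j-\tfrac12)\beta_j+\delta_j(h). \tag{17}$$

**Instruments.** Order the nonconstant real trigonometric orthonormal basis of $[0,1/4]^{d_x}$ by frequency, and extend it periodically. Index it by the pairs $(l,j)$, $l\ge1$, in lexicographic order. Multiply each element by a fixed smooth function of $x_1$ that equals one for $x_1\le1/4$ and zero for $x_1\ge1/2$. Call the results $e_{lj}$. They are uniformly bounded, and level $l$ uses frequencies of order at most $2^{ld/d_x}$.

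Tile the half cube $\{x_1\ge1/2\}$ by $J_*\asymp N^D$ equal cubes, with $J_*/|S|$ larger than a sufficiently large constant. Let $\zeta$ be a nonzero smooth function with integral zero and $|\zeta|\le1$, supported inside the unit cube. Let $\zeta_c$ be its copy on cube $c$, obtained by rescaling the argument. For signs $\sigma_{cj}\in\{-1,1\}$, put $\xi_j=\sum_c\sigma_{cj}\zeta_c$.

Call the matrix $\sigma$ *good* if all its singular values lie in $[\sqrt{J_*}/2,\,2\sqrt{J_*}]$. For independent uniform signs, all singular values are within $C\sqrt{|S|}+x$ of $\sqrt{J_*}$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2012, Theorem 5.39). So $\sigma$ is good with probability tending to one. For good $\sigma$ and any vector $\delta$, the function $\sum_j\delta_j\xi_j$ has $L^2$ norm of order $|\delta|$. Its Sobolev seminorm of order $s_0$ is at most $CJ_*^{s_0/d_x}|\delta|$.

**Distributions.** Under $P_{\omega,\sigma}$, let $X$ be uniform. Given $X=x$, let $(Y_1,Y_2)$ have $\nu$-density
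$$f=1+\frac\eta{c_0}\sum_{l\ge1,j}2^{-l\varsigma}e_{lj}(x)q_{lj}(y)+\eta\mu\sum_{j\in S}\Big[\xi_j(x)\{a_j-(\omega_j-\tfrac12)\beta_jw\}-e_{Lj}(x)\{a_j+\tfrac12\beta_jw\}\Big]. \tag{18}$$
The first sum is uniformly bounded because $\varsigma>d/2$. The $a_j$ have disjoint supports, and $\mu\sum_j|\beta_j|\lesssim\mu N^{d/2}\varepsilon\le1$. Thus $1/2\le f\le3/2$ for a small fixed $\eta>0$. Every added term integrates to zero. So $f$ is a conditional density for every $\omega$ and $\sigma$.

### B.2 Properties of the family

**Lemma B.2.** *For good $\sigma$ and a sufficiently large fixed $B$, $P_{\omega,\sigma}$ satisfies Assumption 3.1 with $h_0=h_\omega$. Moreover,*
$$\|m_h\|_X\asymp\|h-h_\omega\|_w+\mu|\delta(h)|. \tag{19}$$
*If $\sup_{h\in\mathcal H}|\delta(h)|\lesssim\varepsilon$, then (8) also holds.*

**Proof of Lemma B.2:** Put $u=h-h_\omega$. Equations (14), (17) and (18) give
$$m_h=c_0u_{01}+\eta\sum_{l\ge1,j}2^{-l\varsigma}u_{lj}e_{lj}+\eta\mu\sum_{j\in S}\delta_j(h)(\xi_j-e_{Lj}). \tag{20}$$
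In particular $m_{h_\omega}=0$, which gives part (i). The upper bound in (19) is immediate.

On $\{x_1\ge1/2\}$ the $e_{lj}$ vanish and the $\xi_j$ have integral zero. Hence $\|m_h\|_X\gtrsim\mu|\delta(h)|$. On $[0,1/4]^{d_x}$, orthogonality gives $\|m_h\|_X\ge c\|u\|_w-C\mu|\delta(h)|$. These two bounds prove (19) and part (ii).

For part (iii), consider a level $L'$. If $L'\ge L+L_0$, then $\Pi_{L'}h_\omega=h_\omega$. Otherwise (5), (16) and (19) give
$$\|m_{\Pi_{L'}h_\omega}\|_X\lesssim2^{-L'(\alpha+\varsigma)}+\mu(\varepsilon+2^{-L'\alpha})\lesssim2^{-L'(\alpha+\varsigma)}.$$

For part (iv), the Bramble–Hilbert inequality bounds ${\rm dist}(g,V_J)$ by $CJ^{-s_0/d_x}$ times the Sobolev seminorm of $g$ of order $s_0$. Put $N'=J^{1/D}$ and $\bar s=s_0D/d_x>\alpha+\varsigma$. Apply either this inequality or the trivial bound $\|g\|_X$ to each level of (20) and to its last sum. Since $D\ge d$,
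$${\rm dist}(m_h,V_J)\lesssim\sum_{l\ge1}2^{-l(\alpha+\varsigma)}\min\{1,(2^l/N')^{\bar s}\}+\mu|\delta(h)|\min\{1,(N/N')^{\bar s}\}.$$
The sum is at most $C(N')^{-\alpha-\varsigma}$. By (16), the last term is at most $C\{(N')^{-\alpha-\varsigma}+(N')^{-\varsigma}\|u\|_s\}$. The term involving $\|u\|_s$ can be omitted when $|\delta(h)|\lesssim\varepsilon$. *Q.E.D.*

**Lemma B.3.** *For a small fixed $\eta$, there is $c>0$ such that, for large $n$ and every estimator $\widetilde h$,*
$$\max_{\omega,\ \sigma\ \text{good}}P_{\omega,\sigma}^{\otimes n}\big(\|\widetilde h-h_\omega\|_s\ge c\varepsilon\big)\ge1/8.$$

**Proof of Lemma B.3:** Draw $\omega$ and $\sigma$ independently and uniformly. Observe a Poisson process with intensity $2nP_{\omega,\sigma}$. If it has at least $n$ points, apply $\widetilde h$ to $n$ of them taken in random order. Otherwise set $\widetilde h=0$.

Fix $j\in S$. Condition on the other coordinates of $\omega$ and the other columns of $\sigma$. The process on $\{x_1<1/2\}$ does not depend on $\omega_j$ or on column $j$. The processes on the $J_*$ cubes remain independent after we average over column $j$.

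Consider cube $c$. Given $\sigma_{cj}$, the following three processes are independent. The points with $y\in A_j$ have a law $F_{\sigma_{cj}}$ that does not depend on $\omega_j$. The points with $y\in A_0$ have a law $R_{\sigma_{cj}(2\omega_j-1)}$. The law of the other points depends on neither $\sigma_{cj}$ nor $\omega_j$. Since $f\ge1/2$,
$$\mathsf H^2(F_+,F_-)\lesssim\min\Big\{1,\frac{n\mu^2N^{-\theta}}{J_*}\Big\},\qquad\mathsf H^2(R_+,R_-)\lesssim\frac{\eta^2n\mu^2\beta_j^2}{J_*}.$$
Apply Lemma B.1 and sum over cubes. The squared Hellinger distance between the laws for $\omega_j=0$ and $\omega_j=1$ is at most
$$C\eta^2\min\Big\{\frac n{N^{2\alpha+2\varsigma+d}},\ \frac{n^2}{N^{2\alpha+4\varsigma+d+D+\theta}}\Big\}\le C\eta^2.$$
The last inequality uses $N^{\Gamma(\theta)}\ge n$, and $C$ does not depend on $\eta$. Choose $\eta$ so that $C\eta^2\le1/4$. Then every estimate of $\omega_j$ is wrong with probability at least $1/4$.

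Estimate $\omega_j$ by the element of $\{0,1\}$ nearest to $\langle\widetilde h,q_j\rangle/\beta_j$. The expected fraction of errors is at least $1/4$. So at least $|S|/8$ errors occur with probability at least $1/7$. Each error contributes at least $\beta_j^2/4$ to $\|\widetilde h-h_\omega\|_s^2$, and $|S|\beta_j^2\asymp\varepsilon^2$. Finally, the probability that $\sigma$ is not good, or that there are fewer than $n$ points, tends to zero. *Q.E.D.*

## C Proofs of Theorems 4.1 and 5.1

**Proof of Theorem 4.1:** Theorem 3.1 gives the upper bound. For the lower bound we verify (13), (15), (16) and Assumption 3.2. Lemmas B.2 and B.3 then apply.

*Step 1: choice of hypotheses.* We have $\int q_j^2=1$, $\|q_j\|_\infty\lesssim N^{d/2}$ and $|A_j|\lesssim N^{-d}$. Hence $|q_j|\gtrsim N^{d/2}$ on a set of measure at least $cN^{-d}$. Let $y$ belong to this set, and let $\beta$ be uniform on $[-M_L,M_L]$. Then $\beta q_j(y)$ is uniform on a symmetric interval whose half length lies between $c_1\varepsilon$ and $C_1\varepsilon$.

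Take $t,t'$ from Assumption 4.1(i) with $\delta=c_1\varepsilon/2$. Every $x\in[t-\delta,t+\delta]$ is within $c_1\varepsilon$ of both points, and it satisfies $\Delta(t,x)+\Delta(t',x)\gtrsim\varepsilon^\kappa$. So for one of the two points, call it $t_*$,
$$\int_{|x-t_*|\le c_1\varepsilon}\Delta(t_*,x)^2dx\gtrsim\varepsilon^{2\kappa+1}.$$
Averaging over $\beta$ shows that for each $j\in S$ there is $\beta_j^*\in[-M_L,M_L]$ with
$$\int\Delta\big(t_*,t_*+\beta_j^*q_j(y)\big)^2dy\gtrsim\varepsilon^{2\kappa}N^{-d}.$$

Round $t_*$ and $\beta_j^*$ toward zero on the grids of $\mathcal H_{L+L_0}$, and call the results $t_0$ and $\beta_j$. Each argument of $\varrho$ changes by at most $\{C2^{-L_0^2}+o(1)\}\varepsilon$. By the upper bound in Assumption 4.1(i), the square root of the last integral changes by at most $C\{2^{-L_0^2}+o(1)\}^\kappa\varepsilon^\kappa N^{-d/2}$. A large fixed $L_0$ therefore gives
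$$\|G_j\|_{L^2(\nu)}^2\gtrsim\varepsilon^{2\kappa}N^{-d}.$$
The same upper bound gives $\|G_j\|_{L^2(\nu)}^2\lesssim(|\beta_j|N^{d/2})^{2\kappa}N^{-d}$. Thus $|\beta_j|\asymp M_L$, and (13) holds.

*Step 2: choice of perturbations.* Let $a_j^0=\beta_jG_j/\|G_j\|_{L^2(\nu)}^2$. By (14), $\int G_j\,d\nu=c_0\beta_j\int q_j=0$. So the two identities in (15) hold. By Step 1 and Assumption 4.1(iii),
$$\|a_j^0\|_{L^2(\nu)}\lesssim\varepsilon^{1-\kappa}=N^{-\theta/2},\qquad\mu\|a_j^0\|_\infty\lesssim\mu N^{d/2}\varepsilon^{1+\kappa_\infty-2\kappa}\le1.$$
Put $u=h-h_\omega$. The Cauchy–Schwarz inequality on each $A_j$, followed by Jensen's inequality, gives
$$|\delta(h)|^2\lesssim\varepsilon^{2-2\kappa}\int|u(y)|^{2\kappa}dy\le\varepsilon^{2-2\kappa}\|u\|_s^{2\kappa}\le(\varepsilon+\|u\|_s)^2.$$
This is (16). Finally, $fp$ is bounded. So Assumption 4.1(i) and Jensen's inequality give Assumption 3.2. *Q.E.D.*

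**Proof of Theorem 5.1:** *Step 1: upper bound.* Condition 5.1 and (5) imply Assumption 3.1, with a possibly larger constant. The density bound gives $\|\rho_h-\rho_{h'}\|_P^2\le B\|h-h'\|_s$. Thus Theorem 3.1 covers the case $\theta_r=\alpha$.

Suppose $\theta_r=\varsigma/r<\alpha$. The probe (9) equals
$$g_b(Z)=\int_{h'(Y_2)}^{h(Y_2)}b^{-1}K\big((Y_1-t)/b\big)\,dt.$$
Minkowski's inequality gives $\|g_b\|_P\lesssim b^{-1/2}\|h-h'\|_s$. Taylor's formula, the vanishing moments of $K$ and Condition 5.1(iii) give
$$\|m_h-m_{h'}-E[g_b|X=\cdot]\|_X\lesssim b^r\|h-h'\|_s.$$
Take $b$ comparable to a sufficiently small multiple of $(\eta\mu)^{1/r}$. The grid contains such a value for large $n$, because $N^{\varsigma/r}\le N^\alpha\lesssim\sqrt n$. Then (11) holds, and Lemma A.3 applies.

*Step 2: construction for the lower bounds.* Let $\phi$ be standard normal. Choose $p_\pm\,d\phi$ to have smooth positive Lebesgue densities that equal a small constant $c_0$ on $[-R-1,R+1]$ and equal the normal density outside a compact set. Let them give mass $\gamma\mp c_0$ to $(-\infty,0]$. Then Assumption 4.1(ii) and (14) hold for all $t\in[-R-1,R+1]$.

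Let $\theta=\theta_r$ for parts (1) and (2), and $\theta=\theta_r'$ for part (3). Take $t_0=0$, $\beta_j=M_L$ and $L_0=0$. Put $b=AN^{-\theta}$. Since $\theta\le\alpha$, a large fixed $A$ ensures that
$$\|h_\omega\|_\infty+\Big\|\sum_{l>L,j}h_{lj}q_{lj}\Big\|_\infty\le b\qquad\text{for all }\omega\text{ and all }h\in\mathcal H. \tag{21}$$
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and support in $[-2,2]$. Define
$$a_j^0(z,y)=c_0^{-1}\chi(z/b)q_j(y),\qquad\Theta(t)=\int_0^t\chi(z/b)\,dz.$$
Then $\int(\rho_h-\rho_{h'})a_j^0\,d\nu=\langle\Theta(h)-\Theta(h'),q_j\rangle$. The function $\Theta$ is 1-Lipschitz, is bounded by $2b$, and equals the identity on $[-b,b]$. Also $\int q_j=0$, $\|a_j^0\|_{L^2(\nu)}^2\lesssim b$ and $\|a_j^0\|_\infty\lesssim N^{d/2}$. This proves (15).

Bessel's inequality gives $|\delta(h)|\le\min\{\|h-h_\omega\|_s,4b\}$. This proves (16). When $r=0$ we have $b\asymp\varepsilon$, so Lemma B.2 also gives (8).

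*Step 3: membership in $\mathcal Q_r$.* Let $\sigma$ be good. Condition 5.1(i) follows from Lemma B.2 and the bound on $f$.

For the upper bound in Condition 5.1(ii), let $u_{\le L}$ be the part of $u=h-h_\omega$ at levels up to $L$. We have $|t-\Theta(t)|\le(|t|-b)_+$. By (21), it follows that $|h-\Theta(h)|\le|u_{\le L}|$ pointwise. Since $\delta_j(h)=u_{Lj}-\langle h-\Theta(h),q_j\rangle$,
$$\mu|\delta(h)|\le2\mu\|u_{\le L}\|_s\le2\|u\|_w.$$
Together with (19), this proves Condition 5.1(ii).

Formula (20) remains valid at $h+t$ for $|t|\le1$. Hence $m_{h+t}-m_{h'+t}$ is the sum of two terms. The first does not depend on $t$ and has norm at most $C\|h-h'\|_s$. The second is
$$\eta\mu\sum_{j\in S}(\xi_j-e_{Lj})\Big\langle\int_{h'(\cdot)}^{h(\cdot)}\chi\big((z+t)/b\big)\,dz,\ q_j\Big\rangle.$$
By Bessel's inequality, its Hölder norm of order $r$ in $t$ is at most $C\mu b^{-r}\|h-h'\|_s$. Since $r\theta\le\varsigma$, Condition 5.1(iii) holds. Lemma B.3 now proves parts (1) and (2).

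For part (3), consider the Lebesgue density corresponding to (18). Each of its terms is a fixed smooth function of $z$ times a uniformly bounded function of $(x,y)$, except for
$$\eta\mu\,\chi(z/b)\sum_{j\in S}\{\xi_j(x)-e_{Lj}(x)\}q_j(y).$$
This term has Hölder norm of order $r$ in $z$ at most $C\mu N^{d/2}b^{-r}$, which is bounded when $\theta=\theta_r'$. Lemma B.3 gives the stated lower bound. *Q.E.D.*
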